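# How Much Independence Does Batch Recruitment Need? A Sharp Threshold at M + 2

Claude

*Autonomous unpublished manuscript*

## Abstract

In the batch recruitment model of Kehne, Procaccia and Wang, a committee sends one round of offers and pays a linear penalty for each acceptance beyond a target $M$. Their approximation guarantees assume that candidates decide independently. We determine how far this assumption can be weakened when the committee knows only the individual acceptance probabilities and competes with the best offer set for the true joint law.

Suppose that decisions are $k$-wise independent and all acceptance probabilities are at least $p_{\min}$. For $1\le k\le M+1$, the best possible approximation ratio is $\Theta(\min\{1,Mp_{\min}/(M+2-k)\})$. So no ratio independent of $p_{\min}$ is possible, even with unlimited computation. At $k=M+2$ the dependence on $p_{\min}$ disappears. A polynomial-time algorithm achieves ratio $1/8$, and without computational limits the best ratio is $1-\Theta((\log M)/M)$ as $M\to\infty$. For fixed $M$ and $\epsilon>0$, we also show that ratio $p_{\min}^{1-\epsilon}$ is NP-hard to achieve under $M$-wise independence, even when the joint law is given explicitly.

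## 1 Introduction

A committee that makes more offers than it has positions is betting that not too many candidates will accept together. It may have a good estimate of each candidate's chance of accepting. It usually knows much less about how the decisions interact, since candidates compare the same competing offers and talk to one another.

Kehne, Procaccia and Wang [8] model the committee's objective as the expected value of those who accept, minus an expected penalty for missing a target $M$. For the one-sided linear penalty they prove two main guarantees. First, when values are bounded away from the penalty rate from below, greedy selection by expected value has ratio $\Theta(p_{\min})$. Second, a more elaborate algorithm achieves a constant ratio, with a running-time exponent that grows with $1/p_{\min}$. Their analysis uses concentration inequalities for mutually independent decisions.

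We ask how much independence a constant ratio requires. In related selection problems, pairwise or three-wise independence is enough [3, 6, 7]. Here the required order grows with the target, and it is exactly $M+2$.

### 1.1 Our Approach and Results

We keep the input of [8] and let the decisions follow an unknown $k$-wise independent law. The benchmark is the best offer set for that law. The table summarizes the best ratios.

| Order of independence | Best possible ratio | Polynomial-time guarantee |
|---|---|---|
| $1\le k\le M+1$ | $\Theta\big(\min\{1,\frac{Mp_{\min}}{M+2-k}\}\big)$ | the same order |
| $k=M+2$, no bound on $p_{\min}$ | $1-\Theta\big(\frac{\log M}{M}\big)$ as $M\to\infty$ | $1/8$ |

The first row (Theorems 1 and 2) shows that no algorithm extends the constant-factor guarantee of [8] to $(M+1)$-wise independence. If $M$ is fixed and $k\le M+1$, or if $k\le M/2$, then no algorithm improves on the order $p_{\min}$ of their greedy guarantee.

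The second row (Theorems 2–4) shows that one more order of independence raises the worst-case ratio from $0$ to $1-o(1)$. The main tool is a comparison theorem. If a random $O((\log M)/M)$ fraction of the offers is withheld, the remaining offers do nearly as well under every $(M+2)$-wise independent law as the original offers did under the most favorable such law.

Finally, for fixed $M$ and $k\le M$, knowing the joint law does not remove the obstacle for efficient algorithms unless P = NP (Theorem 5).

### 1.2 Related Work

Purohit, Gollapudi and Raghavan [10] study sequential offers under a hard capacity. Epstein and Ma [5] study simultaneous offers with the same linear penalty as [8]. They analyze value-ordered policies under a lower bound on the values. Both papers assume independence across candidates. Our algorithm uses the value order and the expected-value order studied in [5, 8], with a stopping rule that does not need the joint law.

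Caragiannis et al. [3] showed that several pricing and prophet guarantees survive under pairwise independence. Dughmi, Kalayci and Patel [4] proved that this fails for general matroids. Gupta et al. [7] obtained a $1-O(M^{-1/5})$ prophet inequality for selecting $M$ items under pairwise independence. Abdallah and Wajc [1] study a price of ignorance for prophet inequalities under limited independence, measured against the optimal online policy.

The closest work is by Gravin and Wang [6]. They prove that Myerson's single-item mechanism is robust to three-wise but not pairwise independence, where the benchmark is its revenue under full independence. Two of our arguments extend theirs to a general target. Our $(M+1)$-wise independent example uses a rare event on which all variables are high. Our $1/8$ guarantee conditions on a tuple of successes and then takes a first moment. The trade-off in $k$ and the $(\log M)/M$ rate need other arguments.

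Schmidt, Siegel and Srinivasan [12] bound upper tails under limited independence by elementary symmetric polynomials, as we do. Benjamini, Gurel-Gurevich and Peled [2] give additive error bounds for majority under limited independence. We also need *lower* bounds on expected overshoots that may be arbitrarily small, which these estimates do not provide.

## 2 Problem Formulation

An instance $(x,p,\lambda,M)$ has $n$ candidates with values $x_i\in\mathbb R$ and acceptance probabilities $p_i\in(0,1]$. It also has a penalty rate $\lambda>0$ and an integer target $M\ge1$.

Let $Z_i$ indicate that candidate $i$ would accept, and let $D$ be the law of $(Z_1,\dots,Z_n)$. We call $D$ *$k$-wise independent* if
$$\mathbb P_D(Z_i=1\text{ for all }i\in T)=\prod_{i\in T}p_i\qquad\text{whenever }|T|\le k.$$
For an offer set $S$, write $N_S=\sum_{i\in S}Z_i$ and $\mu_S=\sum_{i\in S}p_i$. The reward, expected overshoot and objective are
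$$R(S)=\sum_{i\in S}p_ix_i,\qquad V_D(S)=\mathbb E_D(N_S-M)_+,\qquad U_D(S)=R(S)-\lambda V_D(S).$$
Let $\mathrm{OPT}_D=\max_S U_D(S)\ge0$. When $D$ is the product law, this is the $L_1^+$ problem of [8].

A *rule* receives the instance and $k$, but not $D$, and returns a possibly random set $S$. Let $\alpha(M,k,p_{\min})$ be the supremum of the ratios $\gamma$ for which some rule guarantees
$$\mathbb E\,U_D(S)\ge\gamma\cdot\mathrm{OPT}_D.$$
The guarantee must hold for every instance with target $M$ and all $p_i\ge p_{\min}$, and for every $k$-wise independent $D$. There is no restriction on running time. Let $\alpha(M,k)=\inf_{p_{\min}>0}\alpha(M,k,p_{\min})$.

Constants hidden by asymptotic notation are universal.

## 3 Theoretical Results

### 3.1 Below the Threshold

**Theorem 1.** *Let $1\le k\le M+1$ and $d=M+2-k$. For every $p_{\min}\in(0,1]$,*
$$\alpha(M,k,p_{\min})\le \frac{50\,Mp_{\min}}{d}.$$
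*This holds even when all candidates have the same probability and the same value, which lies in $(0,\lambda)$.*

Appendix A.2 contains the proof. To see the obstacle, take $M=1$ and a group of $1/p$ candidates, each accepting with probability $p$. Pairwise independence allows the whole group to accept with probability $p^2$, while otherwise at most one member accepts. The expected overshoot is then below $p$. For independent candidates and small $p$ it is about $1/e$. We hide such a group in a large independent pool, where no rule can find it.

### 3.2 A Matching Algorithm

Let $e_t(S)=\sum_{T\subseteq S,\,|T|=t}\prod_{i\in T}p_i$. For $1\le t\le M+1$, every integer $N\ge0$ satisfies $(N-M)_+\le\binom Nt$. Hence, if also $t\le k$,
$$V_D(S)\le e_t(S).\tag{1}$$
The algorithm uses this bound in place of the unknown overshoot.

**Algorithm 1.**

1. Discard candidates with $x_i\le0$. Rescale so that $\lambda=1$. Let $H=\{i:x_i\ge1\}$, and lower the values in $H$ to $1$.
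2. Let $S_0$ consist of the $M$ candidates with the largest $p_ix_i$, or all candidates if there are fewer.
3. If $k\ge M+2$, set $t=M+1$. If $1\le M+2-k\le M/4$, set $t=k-2$. Otherwise return $S_0\cup H$.
4. Among the prefixes in decreasing order of $x_i$, find a prefix $P$ maximizing $R(P)-e_t(P)$.
5. Return $P\cup H$ if $R(P)-e_t(P)>R(S_0)$, and $S_0\cup H$ otherwise.

**Theorem 2.** *Algorithm 1 uses $O(n\log n+nM)$ arithmetic operations. Under every $k$-wise independent law, its ratio is*

*(a) at least $1/8$ if $k\ge M+2$;*

*(b) $\Omega(\min\{1,Mp_{\min}/(M+2-k)\})$ if $1\le k\le M+1$.*

Appendix A.3 contains the proof. The two theorems locate the threshold.

**Corollary 1.** *We have $\alpha(M,k)>0$ if and only if $k\ge M+2$. For $1\le k\le M+1$,*
$$\alpha(M,k,p_{\min})=\Theta\Big(\min\Big\{1,\frac{Mp_{\min}}{M+2-k}\Big\}\Big).$$

### 3.3 At the Threshold

Let $S^\beta$ be the random set that keeps each member of $S$ independently with probability $\beta$. The analysis in [8] downsamples a solution by a constant factor to reduce its penalty. We show that a much milder downsampling compensates for all dependence of order above $M+2$.

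**Theorem 3.** *There are universal constants $C$ and $M_0$ with the following property. For every $M\ge M_0$ there is $\beta\in[1-C(\ln M)/M,\,1)$ such that*
$$\mathbb E\,U_{D'}(S^\beta)\ge\beta\,U_D(S)$$
*for every instance with target $M$, every set $S$, and any two $(M+2)$-wise independent laws $D,D'$ for that instance.*

Appendix A.4 contains the proof. It reweights the number $N$ of acceptances by $\binom Nt$, with $t$ chosen to move the mean just above $M$. Overshooting then becomes a typical event. The reweighting uses up $t$ of the $M+2$ known moments, but the number left still exceeds the new variance. That is enough to locate probability mass within windows of constant length.

**Theorem 4.** *There is a universal constant $C'$ such that, for all $M\ge3$,*
$$1-\frac{C'\ln M}{M}\le\alpha(M,M+2)\le\Big(1+\frac2M\Big)\Big(\frac3{M+1}\Big)^{1/M}=1-\frac{\ln M-O(1)}{M}.$$
*Moreover, let $M\ge M_0$ and take $\beta$ from Theorem 3. If $S$ is a $\gamma$-approximation under the product law, then $S^\beta$ is, in expectation, a $\beta^2\gamma$-approximation under every $(M+2)$-wise independent law.*

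Appendix A.5 contains the proof. The rule attaining the first inequality starts from an exact optimum for the product law. We do not claim that it runs in polynomial time.

### 3.4 When the Joint Law Is Known

**Theorem 5.** *Fix $M\ge1$ and $\epsilon\in(0,1)$. Suppose that the input includes an $M$-wise independent law $D$, given as a list of outcomes with rational probabilities. It is NP-hard to find a set $S$ with $U_D(S)\ge p_{\min}^{1-\epsilon}\,\mathrm{OPT}_D$, where $p_{\min}=\min_i p_i$.*

Appendix A.6 contains the proof. Algorithm 1 achieves $\Omega(p_{\min})$ without reading $D$, so the exponent of $p_{\min}$ is optimal.

## 4 Discussion

Our lower bounds concern committees for which overshooting is very costly. In Theorem 1, the ratio of $\lambda$ to a candidate's value is within a factor $M+1$ of $p_{\min}^{-M}$. For $M=1$ this is the scale used in the greedy counterexamples of [8], but it grows quickly with $M$. We have not determined the best guarantee under a bound on this ratio.

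We also leave open whether a constant ratio can be achieved in polynomial time when an $(M+1)$-wise independent law is given explicitly. Theorem 1 hides the law, and Theorem 5 covers only orders up to $M$.

## A Proofs

### A.1 Preliminaries

We identify an outcome with the set of candidates who accept, and write $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$. The first two lemmas serve the lower bounds.

**Lemma 1 (Construction).** *Let $f:2^{[h]}\to[0,\infty)$ satisfy $\sum_{i\notin T}f(T\cup\{i\})\le f(T)$ for every $T$. Then*
$$\pi(A)=\sum_{T\supseteq A}(-1)^{|T\setminus A|}f(T)$$
*is nonnegative, and $\sum_{A\supseteq T}\pi(A)=f(T)$ for every $T$.*

*Proof.* The identity is Möbius inversion. Fix $A$, and let $s_j$ be the sum of $f$ over supersets of $A$ with $j$ additional elements. The hypothesis gives $(j+1)s_{j+1}\le s_j$. Therefore $\pi(A)=s_0-s_1+s_2-\cdots\ge0$. ∎

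For $\lambda=1$ and $x,p\in(0,1)$, let $u(s)$ be the objective of $s$ independent candidates with value $x$ and probability $p$. Then
$$u(s+1)-u(s)=p\big(x-\mathbb P(\mathrm{Bin}(s,p)\ge M)\big).\tag{2}$$
These increments are nonincreasing. Also $u(s)\le M-sp(1-x)\to-\infty$. Write $u^*=\max_{s\ge 0}u(s)$.

**Lemma 2 (Hiding).** *Suppose that $h$ such candidates together have objective $W>0$ under some $k$-wise independent law. Then $\alpha(M,k,p)\le u^*/W$.*

*Proof.* Take $n$ such candidates and a uniformly random $h$-subset $H$. Give $H$ the stated law, and make all other decisions independent of it and of each other. The resulting law $D_H$ is $k$-wise independent, and $\mathrm{OPT}_{D_H}\ge W$. The input of the rule does not depend on $H$.

Overshoot is monotone in the offer set, so
$$U_{D_H}(S)\le u(|S\setminus H|)+px\,|S\cap H|.$$
Choose $s_0$ such that $u(s)\le-pxh$ for all $s\ge s_0$. If $|S|\ge s_0+h$, the right side is at most $0$. Otherwise its average over $H$ is at most $u^*+pxh(s_0+h)/n$. So every randomized rule has expected objective at most this amount for some $H$. Let $n\to\infty$. ∎

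The next two lemmas serve the guarantees. Fix a set $S$ with $|S|\ge M+1$ and a $k$-wise independent law $D$. Write $N=N_S$ and $e_t=e_t(S)$, so that $\mathbb E\binom Nt=e_t$ for $t\le k$. For $0\le t\le\min\{k,M+1\}$, define the reweighted count $Y_t$ by
$$\mathbb P(Y_t=y)=\frac1{e_t}\binom yt\,\mathbb P_D(N=y).$$
Every function $\psi$ that vanishes on $\{0,\dots,M\}$ satisfies
$$\mathbb E_D\,\psi(N)=e_t\,\mathbb E\Big[\psi(Y_t)\Big/\tbinom{Y_t}{t}\Big].\tag{3}$$
For $0\le t\le M+1$, let $X_t$ be the reweighted count under the product law, and set
$$m_t=\frac{(t+1)e_{t+1}}{e_t},\qquad a_t=t+m_t,\qquad\sigma_t^2=\operatorname{Var}X_t.$$
Note that $e_t=m_0\cdots m_{t-1}/t!$.

**Lemma 3 (Reweighting).**

*(a) $X_t-t$ is distributed as a sum of independent Bernoulli variables with mean $m_t$. In particular $\sigma_t^2\le m_t$. The first $k-t$ moments of $Y_t$ and $X_t$ agree.*

*(b) $m_t$ is a weighted average of the numbers $\mu_{S\setminus A}$ over the $t$-subsets $A\subseteq S$. For $t\le M$, we have $m_t-1\le m_{t+1}\le m_t$.*

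*(c) Suppose that $t\le k-2$ and $a_t\ge M+1$. With $b_t=a_t+\sigma_t^2+1$,*
$$\mathbb E[\,Y_t-M;\ M<Y_t<b_t\,]\ge\frac1{b_t-M}.$$

*Proof.* (a) Let $Q(z)=\prod_{i\in S}(1-p_i+p_iz)$. The generating function of $X_t-t$ is $Q^{(t)}(z)/Q^{(t)}(1)$. By Rolle's theorem its roots are real and nonpositive, so it factors into Bernoulli generating functions. For $j\le k-t$,
$$\mathbb E\binom{Y_t-t}{j}=\binom{t+j}{j}\frac{e_{t+j}}{e_t}.\tag{4}$$
The same formula holds for $X_t$ and every $j$. This gives the mean and the agreement of moments.

(b) The first claim follows from $(t+1)e_{t+1}=\sum_{|A|=t}\mu_{S\setminus A}\prod_{i\in A}p_i$. Formula (4) gives $\sigma_t^2=m_t(1+m_{t+1}-m_t)$. Now use $0\le\sigma_t^2\le m_t$ and $m_t>0$.

(c) Two moments agree, so
$$\mathbb E[(Y_t-M)(b_t-Y_t)]=(a_t-M)(\sigma_t^2+1)-\sigma_t^2\ge1.$$
The integrand is nonpositive outside $(M,b_t)$. Inside, it is at most $(b_t-M)(Y_t-M)$. ∎

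**Lemma 4 (Moment Matching).** *There is a universal constant $C_0\ge1$ with the following property. Let $X$ be a constant plus a finite sum of independent Bernoulli variables, with mean $a$ and standard deviation $\sigma\ge4$. Let $Y$ be finitely supported and share its first $K\ge\sigma^2/2$ moments with $X$. Let $G$ be the normal distribution function with mean $a$ and variance $\sigma^2$. Then, for every real $y$,*
$$|\mathbb P(Y\le y)-G(y)|\le C_0/\sigma,\tag{5}$$
$$|\mathbb E(Y-y)_+-\mathbb E(X-y)_+|\le C_0/\sigma.\tag{6}$$

*Proof.* Translate so that $a=0$, and write $\varphi_X,\varphi_Y$ for the characteristic functions.

**Low frequencies.** Let $\ell$ be the largest even integer that is at most $\sigma^2/2$. Then $\sigma^2/4\le\ell\le K$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\mathbb Ee^{\pm X}\le e^{\sigma^2}$. Hence
$$\mathbb EY^\ell/\ell!=\mathbb EX^\ell/\ell!\le\mathbb E\cosh X\le e^{4\ell}.$$
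Put $\xi_0=e^{-5}$. For $|\xi|\le\xi_0$, Taylor's theorem gives
$$|\varphi_Y(\xi)-\varphi_X(\xi)|\le2(e^4|\xi|)^\ell\le2e^{-\ell}(\xi/\xi_0)^2=O(\xi^2/\sigma).\tag{7}$$

**Proving (5).** We use two standard inequalities [9, Chapter V]. First, for a sum of independent centered variables bounded by $1$,
$$|\varphi_X(\xi)-e^{-\sigma^2\xi^2/2}|\le16\sigma^2|\xi|^3e^{-\sigma^2\xi^2/3}\qquad(|\xi|\le1/4).$$
Second, Esseen's smoothing inequality bounds the left side of (5) by a universal constant times
$$\int_{-\xi_0}^{\xi_0}\frac{|\varphi_Y(\xi)-e^{-\sigma^2\xi^2/2}|}{|\xi|}\,d\xi+\frac1{\sigma\xi_0}.$$
By the first inequality and (7), this is $O(1/\sigma)$.

**Proving (6).** Let $F(y)=\mathbb E(Y-y)_+-\mathbb E(X-y)_+$. The means agree, so $F$ has compact support. Almost everywhere, $F'$ is the difference of the two distribution functions. Applying (5) to both $X$ and $Y$ shows that $F$ is $O(1/\sigma)$-Lipschitz. Its Fourier transform satisfies $|\widehat F(\xi)|=|\varphi_Y(\xi)-\varphi_X(\xi)|/\xi^2$.

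Let $\kappa$ be the Jackson kernel, the probability density proportional to $(\sin(\xi_0y/4)/y)^4$. It has a finite first absolute moment, and $\widehat\kappa$ vanishes outside $[-\xi_0,\xi_0]$. The Lipschitz bound gives $\|F-F*\kappa\|_\infty=O(1/\sigma)$. Fourier inversion and (7) give $\|F*\kappa\|_\infty=O(1/\sigma)$. ∎

### A.2 Proof of Theorem 1

Write $p=p_{\min}$ and set $\lambda=1$. No ratio exceeds $1$, so we may assume that $p<d/(50M)\le1/25$.

**Case 1: $k=M+1$.** Let $h=\lfloor1/p\rfloor$ and $f(T)=(p^{|T|}-p^{M+1})_+$. For $i\notin T$ we have $f(T\cup\{i\})\le pf(T)$, so Lemma 1 applies. It gives a measure of mass $1-p^{M+1}$ on sets of size at most $M$. Put the remaining mass $p^{M+1}$ on the outcome $[h]$. The resulting law is $(M+1)$-wise independent, and its expected overshoot is at most $hp^{M+1}$.

Set
$$x=\mathbb P(\mathrm{Bin}(M+1,p)\ge M)=p^M(1+M(1-p))<1.$$
By (2), $u^*\le(M+1)px$. Also $W\ge hp(x-p^M)>0$. Lemma 2 yields
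$$\alpha(M,M+1,p)\le\frac{M+1}h\Big(1+\frac1{M(1-p)}\Big)\le\frac{M+5}h\le12Mp.$$

**Case 2: $k\le M$.** Let $j=d-1\ge1$ and $h=\lfloor j(1-p)/(4ep)\rfloor$. The number inside the floor is at least $d/(23p)\ge2$, so $h\ge d/(46p)$. We construct a $k$-wise independent law on $h$ candidates under which at most $M$ ever accept.

Let $\pi$ be the product law. For $B\subseteq A$, define
$$c_A(B)=\sum_{B\subseteq J\subseteq A,\ |J|\le k}(-1)^{|J\setminus B|}.$$
Then $c_A(B)=0$ if $|B|>k$, and $|c_A(B)|\le2^{|A\setminus B|}$. Exchanging sums gives
$$\sum_{B:\,T\subseteq B\subseteq A}c_A(B)=\mathbf 1\{T\subseteq A\}\qquad(|T|\le k).\tag{8}$$
Define $\pi^*(B)=0$ for $|B|>M$, and otherwise
$$\pi^*(B)=\pi(B)+\sum_{A\supseteq B,\ |A|>M}\pi(A)\,c_A(B).$$
By (8), $\sum_{B\supseteq T}\pi^*(B)=p^{|T|}$ whenever $|T|\le k$. In particular, the total mass is $1$.

It remains to check nonnegativity when $|B|\le k$. Every $A$ in the sum has $s=|A\setminus B|\ge j$. Using $\binom hs\le(eh/s)^s$,
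$$\frac{|\pi^*(B)-\pi(B)|}{\pi(B)}\le\sum_{s\ge j}\binom hs\Big(\frac{2p}{1-p}\Big)^s\le\sum_{s\ge j}\Big(\frac j{2s}\Big)^s\le1.$$
So $\pi^*$ is the required law.

Set $x=p^M$. Then $W=hpx$, and (2) gives $u^*=Mpx$. Lemma 2 yields $\alpha(M,k,p)\le M/h\le46Mp/d$. ∎

### A.3 Proof of Theorem 2

**Runtime.** After sorting, all prefix values follow from the recurrence $e_j(P\cup\{i\})=e_j(P)+p_ie_{j-1}(P)$, in $O(nM)$ operations.

**Reducing to $0<x_i\le\lambda=1$.** Candidates of nonpositive value never help. Adding candidate $i$ raises the expected overshoot by at most $p_i$. So adding $H$ does not decrease the objective with capped values. Restoring the original values adds $\sum_{i\in H}p_i(x_i-1)$ to the algorithm's objective and at most this amount to the optimum. It therefore suffices to analyze the capped instance before $H$ is added.

**Two bounds for $S_0$.** By (1), the algorithm's objective is at least $R(S_0)$. If step 4 is reached, it is also at least $R(P)-e_t(P)$.

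Let $S^*$ be optimal for $D$. If $|S^*|\le M$, then $S_0$ is optimal. So assume $|S^*|>M$. We have
$$R(S_0)\ge\frac M{|S^*|}\,\mathrm{OPT}_D\qquad\text{and}\qquad R(S_0)\ge p_{\min}\,\mathrm{OPT}_D.\tag{9}$$
The first bound follows by averaging. For the second, the realized objective never exceeds the sum of the $M$ largest values, because $x_i\le1$. The candidates with those values have total reward at least $p_{\min}$ times that sum.

Write $d=M+2-k$. The second bound proves the theorem when $d>M/4$. In the remaining cases step 4 is reached, with $t\ge2$ and $M/2\le t-1\le M$.

**A fractional benchmark.** For vectors $y$ with $0\le y_i\le p_i$, let
$$\Psi(y)=\sum_ix_iy_i-\frac{(\sum_iy_i)^t}{t!},$$
and let $\Psi^*$ be its maximum. Some maximizer fills the coordinates in decreasing order of $x_i$, with at most one partly filled coordinate. We have $\Psi(y)\le\sum_ix_iy_i-e_t(y)$, where $e_t(y)$ is the elementary symmetric polynomial in $y$. The right side is affine in the partly filled coordinate. Hence the algorithm's objective is at least $\Psi^*$.

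Remove from $S^*$ its $M$ members of largest probability, and call the rest $T$. Put $\nu=\mu_T$ and $\bar x=R(T)/\nu\in(0,1]$. Then
$$\mathrm{OPT}_D\le R(S_0)+\Delta,\qquad\text{where }\Delta=\bar x\nu-V_D(S^*).\tag{10}$$
We apply Lemma 3 to $S^*$. Part (b) gives $m_j\ge\nu$ for all $j\le M$. Taking $y_i=\theta p_i$ on $T$ and $y_i=0$ elsewhere shows that, for $\theta\in(0,1]$,
$$V_D(S^*)\ge\theta^{t-1}\nu^t/t!\quad\Longrightarrow\quad\Delta\le\Psi^*/\theta.\tag{11}$$

**Case 1: $\nu>2M$.** Jensen's inequality gives $V_D(S^*)\ge\nu-M$. Hence $\Delta\le M(2\bar x-1)\le M\bar x^2$.

Scale the probabilities on $T$ to total mass $v=(\bar x\,(t-1)!)^{1/(t-1)}$. This is feasible because $v\le t-1<\nu$. Since $((t-1)!)^{1/(t-1)}\ge t/e$,
$$\Psi^*\ge\bar xv(1-1/t)\ge\bar x^2(t-1)/e.$$
Therefore $\Delta\le2e\,\Psi^*\le7\Psi^*$.

**Case 2: $\nu\le2M$ and $k\ge M+2$.** Here $t=M+1$. The variable $Y=Y_{M+1}$ is at least $M+1$ and has mean $M+1+m_{M+1}$. By (3),
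$$V_D(S^*)=(M+1)!\,e_{M+1}\,\mathbb E\frac1{Y(Y-1)\cdots(Y-M+1)}.$$
The integrand is convex for $Y\ge M+1$. Apply Jensen's inequality, then $m_{M+1}\le m_j$, then $m_j\ge\nu$:
$$V_D(S^*)\ge m_0\prod_{j=1}^M\frac{m_j}{j+1+m_{M+1}}\ge\nu\prod_{j=1}^M\frac\nu{j+1+\nu}=\frac{\nu^{M+1}}{(M+1)!}\prod_{j=2}^{M+1}\Big(1+\frac\nu j\Big)^{-1}.$$
Moreover, $\prod_{j=2}^{M+1}(1+\nu/j)\le\binom{3M}M\le(27/4)^M\le7^M$. So (11) gives $\Delta\le7\Psi^*$. Together with Case 1 and (10), this proves part (a).

**Case 3: $\nu\le2M$ and $1\le d\le M/4$.** Here $t=k-2=M-d$.

Suppose first that $a_t<M+1$. Lemma 3(b) gives $(|S^*|-t)p_{\min}\le m_t<d+1$. Thus $|S^*|\le M+2d/p_{\min}$. By (9), the ratio is at least $\frac13\min\{1,Mp_{\min}/d\}$.

Now suppose that $a_t\ge M+1$. We have $\sigma_t^2\le m_t\le\mu_{S^*}\le3M$, so $b_t\le7M$. By (3), Lemma 3(c) and $\binom yt\le2^y$,
$$V_D(S^*)\ge\frac{e_t}{6M\cdot2^{7M}}\ge2^{-10M}\,\frac{\nu^t}{t!}.$$
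Since $t-1\ge M/2$, implication (11) applies with $\theta=2^{-20}$. By (10), the ratio is at least a universal constant. Together with Case 1, this proves part (b). ∎

### A.4 Proof of Theorem 3

With $C_0$ from Lemma 4, set
$$L=\lceil16C_0\rceil,\qquad J=4L^2+3,\qquad r=\lceil8J\ln(M+2)\rceil,\qquad\beta=1-\frac{2r}M,\qquad\eta=re^{-r/4}.$$
Then $\eta\le r(M+2)^{-2J}$. Throughout, $M$ exceeds a sufficiently large universal constant.

The expected reward of $S^\beta$ is $\beta R(S)$. So it suffices to prove that $\mathbb E\,V_{D'}(S^\beta)\le\beta V_D(S)$. This is trivial if $|S|\le M$, so assume $|S|\ge M+1$. Let $N$ and $N'$ denote $N_S$ under $D$ and $D'$.

**Downsampling acts as a shift of the target.** Given $N'=y$, the number of acceptances in $S^\beta$ is $\mathrm{Bin}(y,\beta)$. Adding the trials one at a time gives
$$\mathbb E(\mathrm{Bin}(y,\beta)-M)_+=\beta\sum_{j=M}^{y-1}\mathbb P(\mathrm{Bin}(j,\beta)\ge M).$$
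For $j<M+r$, the event in the sum requires fewer than $r$ failures in the first $M$ trials. The expected number of such failures is $2r$, so the Chernoff bound gives probability at most $e^{-r/4}$. The sum is therefore at most $(y-M-r)_++\eta\,\mathbf 1\{y>M\}$. It remains to prove
$$\mathbb E(N'-M-r)_++\eta\,\mathbb P(N'>M)\le\mathbb E(N-M)_+.\tag{12}$$

Let $t$ be the least index with $a_t\ge M+1$. It exists and is at most $M+1$. Write $\sigma=\sigma_t$.

**Case 1: $t=0$.** Put $\delta=\mu_S-M\ge1$. Both $N$ and $N'$ have mean $M+\delta$ and variance $\sigma^2$. For large $M$ we have $\eta\le1/4$.

Suppose that $\sigma^2\le\delta r$. Then $\sigma^2\le(2\delta-1)(2r-1)=(\delta+r-1)^2-(\delta-r)^2$. Scarf's bound [11], which is the inequality $\mathbb E\,\zeta_+\le\frac12\big(\sqrt{\mathbb E\zeta^2}+\mathbb E\zeta\big)$, gives
$$\mathbb E(N'-M-r)_+\le\frac{\sqrt{\sigma^2+(\delta-r)^2}+\delta-r}2\le\delta-\frac12.$$
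Since $\mathbb E(N-M)_+\ge\delta$, this proves (12).

Otherwise $\delta r<\sigma^2\le M+\delta$. Then $\delta\le M$ and $r<\sigma^2\le2M$. Lemma 4 applies to $N$ and $N'$ with $K=M+2$. By (5), $\mathbb P(N>M)\ge\frac12-C_0/\sigma$. By (6), applied twice,
$$\mathbb E(N'-M-1)_+\le\mathbb E(N-M)_+-\mathbb P(N>M)+\frac{2C_0}\sigma\le\mathbb E(N-M)_+-\frac12+\frac{3C_0}\sigma.$$
For large $M$ we have $\sigma>\sqrt r\ge12C_0$, and (12) follows.

**Case 2: $t\ge1$.** Lemma 3(b) gives $a_t\le a_{t-1}+1$. Hence
$$M+1\le a_t<M+2.\tag{13}$$
Let $Y$ and $Y'$ be the reweighted counts $Y_t$ under $D$ and $D'$. For integers $y\ge M+1$, let $w(y)=\binom{M+1}t\big/\binom yt$. This sequence is positive, decreasing and convex, with $w(M+1)=1$. Also $w(y+1)/w(y)=1-t/(y+1)\ge1/(M+2)$. Therefore
$$\omega:=w(M+J)\ge(M+2)^{1-J}.$$

Let $g(y)=w(y)(y-M-r)$ for $y>M+r$, and let $g(y)=0$ otherwise. Put
$$\Gamma=\mathbb E\big[\,w(Y)\min\{r,Y-M\};\ Y>M\,\big].$$
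By (3) and $w\le1$, inequality (12) follows from $\mathbb Eg(Y')+\eta\le\mathbb Eg(Y)+\Gamma$. For large $M$ we have $\eta\le\frac12(M+2)^{-J}$. So it suffices to show
$$\Gamma\ge(M+2)^{-J}\qquad\text{and}\qquad\mathbb Eg(Y')-\mathbb Eg(Y)\le\Gamma/2.\tag{14}$$

**Case 2a: $t=M+1$.** The variable $Y-M-1$ is nonnegative, and by (13) its mean is below $1$. Markov's inequality gives $\mathbb P(Y\le M+2)\ge1/2$. Hence $\Gamma\ge1/(2(M+2))$.

Wherever $g(y)\ne0$ we have $y\ge M+3$, so for large $M$
$$g(y)\le\frac{y-M}{\binom y{M+1}}=\frac{M+1}{\binom yM}\le\frac6{(M+2)(M+3)}\le\frac\Gamma2.$$
Since $g\ge0$, this proves (14).

**Case 2b: $t\le M$ and $\sigma\le2L$.** Both $Y$ and $Y'$ have mean $a_t$ and variance $\sigma^2$. By (13), $b_t<M+J\le M+r$. Lemma 3(c) gives $\Gamma\ge\omega/J\ge(M+2)^{-J}$.

We use the inequality $(v-c)_+\le v^2/(4c)$ with $v=Y'-a_t$ and $c=M+r-a_t>r-2$. For large $M$,
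$$\mathbb Eg(Y')\le\omega\,\mathbb E(Y'-M-r)_+\le\frac{\omega L^2}{r-2}\le\frac\omega{2J}\le\frac\Gamma2.$$
This proves (14).

**Case 2c: $t\le M$ and $\sigma>2L$.** Both $Y$ and $Y'$ share $K=M+2-t$ moments with $X_t$. By (13), $K>m_t\ge\sigma^2$. So Lemma 4 applies to both.

The interval $(M+L,M+2L]$ lies within distance $\sigma$ of $a_t$. The normal density there is at least $1/(5\sigma)$. By (5),
$$\mathbb P(M+L<Y\le M+2L)\ge\frac{L/5-2C_0}\sigma\ge\frac1\sigma.$$
Since $2L\le J\le r$ and $\sigma\le M+2$,
$$\Gamma\ge\omega L/\sigma\ge(M+2)^{-J}.\tag{15}$$

Next we expand $g$ in hinge functions. Put $v_j=w(M+r+j)$ for $j\ge0$. On the integers,
$$g(y)=\sum_{j\ge0}c_j\,(y-M-r-j)_+,$$
where the coefficients are the second differences of $g$:
$$c_0=v_1,\qquad c_j=j(v_{j+1}-2v_j+v_{j-1})-(v_{j-1}-v_{j+1})\quad(j\ge1).$$
Both parenthesized expressions are nonnegative. For every $s\ge1$, telescoping gives
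$$\sum_{j=1}^sj(v_{j+1}-2v_j+v_{j-1})=v_0-v_s+s(v_{s+1}-v_s)\le v_0,\qquad\sum_{j=1}^s(v_{j-1}-v_{j+1})\le2v_0.$$
Thus $\sum_j|c_j|\le4v_0\le4\omega$. Apply (6) to each hinge function, for both $Y$ and $Y'$. Using $L\ge16C_0$ and (15),
$$\mathbb Eg(Y')-\mathbb Eg(Y)\le4\omega\cdot\frac{2C_0}\sigma\le\frac\Gamma2.$$
This proves (14) in the last case. ∎

### A.5 Proof of Theorem 4

**The guarantee.** Let $M\ge M_0$, let $\Pi$ be the product law, and let $D$ be $(M+2)$-wise independent. Applying Theorem 3 to an optimal set for $D$ gives $\mathrm{OPT}_\Pi\ge\beta\,\mathrm{OPT}_D$. If $U_\Pi(S)\ge\gamma\,\mathrm{OPT}_\Pi$, a second application gives
$$\mathbb E\,U_D(S^\beta)\ge\beta\,U_\Pi(S)\ge\beta^2\gamma\,\mathrm{OPT}_D.$$
Taking $\gamma=1$ shows that $\alpha(M,M+2)\ge\beta^2\ge1-2C(\ln M)/M$. Enlarging the constant covers $3\le M<M_0$.

**The matching example.** Let $p=1/h$, $\lambda=1$ and $x=1/(M+1)!$. We keep $M$ fixed and let $h\to\infty$. Apply Lemma 1 to $f(T)=p^{|T|}\mathbf 1\{|T|\le M+2\}$. This gives an $(M+2)$-wise independent law on $h$ candidates under which the number $N$ of acceptances is at most $M+2$. On this range,
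$$(N-M)_+=\binom N{M+1}-M\binom N{M+2}.$$
The expected overshoot therefore tends to $x(1-\frac M{M+2})$. The reward is $x$, so $W\to xM/(M+2)$.

Let $\theta=(3/(M+1))^{1/M}<1$ and $s=\lceil\theta h\rceil$. Then
$$\mathbb P(\mathrm{Bin}(s,p)=M)\to e^{-\theta}\theta^M/M!=3e^{-\theta}x>x.$$
For large $h$, the increments (2) are negative from $s$ onward. Hence $u^*\le spx\to\theta x$. Lemma 2 gives $\alpha(M,M+2)\le\theta(M+2)/M$. ∎

### A.6 Proof of Theorem 5

Zuckerman [13] proved that, for every $\delta>0$, it is NP-hard to approximate the maximum clique of an $n$-vertex graph within a factor $n^{1-\delta}$. By complementation, the same holds for the maximum independent set.

Given a graph on $n>M$ vertices, create one candidate per vertex, with $x_i=1$ and $p_i=p=1/n$. Set $\lambda=2n^{M+1}$. Let $f(T)=p^{|T|}$ if $|T|\le M$, or if $|T|=M+1$ and $T$ contains an edge. Let $f(T)=0$ otherwise.

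Lemma 1 gives an $M$-wise independent law $D$ supported on sets of size at most $M+1$. For fixed $M$, this law can be listed in polynomial time.

If $|S|\le M$, or if $S$ is an independent set of the graph, then $V_D(S)=0$ and $U_D(S)=|S|/n$. Every other $S$ has an $(M+1)$-subset that contains an edge. For such $S$ we have $V_D(S)\ge p^{M+1}$, so $U_D(S)\le1-2<0$.

Let $I$ be a maximum independent set. A $p^{1-\epsilon}$-approximate solution $S$ has positive objective, so it is of the first kind, and $|S|\ge n^{-(1-\epsilon)}|I|$. Output $S$ if it is independent, and a single vertex otherwise. The output is an independent set of size at least $|S|/M$. For large $n$ this is at least $n^{-(1-\epsilon/2)}|I|$, which completes the reduction. ∎
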